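# AN ELEMENTARY ANALYSIS OF PASS-EFFICIENT LEARNING FOR MIXTURES OF UNIFORM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chang and Kannan that a mixture of $k$ uniform distributions on $\mathbb R$ can be learned to $L^1$ error $\epsilon$, from an adversarially ordered stream of samples, with $2\ell$ passes and $\tilde O(k^3/\epsilon^{2/\ell})$ bits of memory. The proof gives the smaller bound $\tilde O(k/\epsilon^{1/\ell})$ and requires no more samples than theirs.

The simplification comes from comparing each cell of a fine grid with its neighbor, rather than with the average cell. At most $4k$ of these differences in mass are nonzero, so a random polynomial of degree less than $4k$ assigns them fully independent weights. This removes the need for norm estimation, stable distributions, and pseudorandom generators for bounded space.

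## 1. Introduction.

A data set that is too large for main memory can often still be scanned a few times from disk. The *pass-efficient* model of Drineas and Kannan [7] describes this situation. An algorithm reads its input sequentially, and is judged by its number of passes and the size of its working memory.

Chang and Kannan [6] found a learning problem in which extra passes save a great deal of memory. A *mixture of $k$ uniform distributions* is a convex combination of uniform distributions on $k$ bounded intervals of $\mathbb R$. Let $F$ be its density. The input is a stream $X$ of $n$ independent samples from $F$, arranged by an adversary before the algorithm starts. The algorithm knows $k$ and must output a function $G$ for which $\int|F-G|$ is small. It is given no bound on the height of $F$ or on the size of its support.

Their main theorem [6, Theorem 4.6] achieves error $\epsilon^\ell$ with probability $1-\delta$, using $2\ell$ passes and $\tilde O(k^3/\epsilon^2+\ell k/\epsilon)$ bits, provided that

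$$n=\Omega\left(\frac{1.25^\ell k^6}{\epsilon^{6\ell}}\,\ell\log\frac{k\ell}{\delta\epsilon}\right). \tag{1.1}$$

Here $\tilde O$ hides factors polylogarithmic in $k,\ell,1/\epsilon$ and $1/\delta$.

We keep their plan. One pass cuts the domain into pieces of small mass, the next tests whether $F$ is nearly constant on each piece, and later passes refine the pieces that fail. The difficult step is the test. A piece must be examined on a grid with about $k/\epsilon^\ell$ cells, which is too many to give each cell a counter. In [6], the distance of the cell counts from their average is estimated by Indyk's $\ell_1$ sketch [11], which in turn rests on Nisan's generator [14].

A single jump of $F$ can make every cell differ from the average. However, it affects only two of the differences between adjacent cells. We therefore compute a randomly weighted sum of these differences, which takes one counter. If some difference is large, then changing its weight alone moves the sum a long way, so the sum is unlikely to be near zero. Sampling noise is controlled by the triangle inequality.

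### 1.1. Our Results.

1. In Section 3.1 we obtain error $\epsilon^\ell$ with $2\ell$ passes and $\tilde O(\ell k/\epsilon)$ bits, for $n=\Omega(k^6\epsilon^{-6\ell}\log(1/\delta))$. This implies Theorem 4.6 and Corollary 4.7 of [6].
2. In Section 3.2 we construct and analyze the test from first principles. The only probabilistic results quoted in the paper are two classical tail bounds.

The analysis around the test is also shorter. We condition once on the additive accuracy of the stream and never rescale $F$ to a subinterval. After this conditioning, the test has one-sided error. Consequently we need neither lower bounds on the masses and sample counts of the pieces, nor a probabilistic induction on the number of rejections (statements 4.2–4.5 of [6]).

The lower bound in [6] concerns a more general problem. We do not revisit it, or the extensions given there to other families of densities.

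### 1.2. Related Work.

The closest later work is that of Guha and McGregor [10], who reduced the memory within the same framework and treated piecewise linear densities and randomly ordered streams. As we recall their argument, which we have not rechecked, it already attains memory nearly linear in $k$ on a shorter stream, and it still uses an $\ell_1$ sketch for the test. Our contribution is therefore the proof, and we claim no priority for the bounds. Chang [5] extended the framework to $\mathbb R^d$.

**Sketches and sparse differences.** Linear sketches with limited independence go back to Alon, Matias, and Szegedy [1]. Gilbert *et al.* [9] use sketches to maintain histograms over a finite domain, with memory that depends on the domain size. The sparsity of the differences of a step function is a standard idea in compressed sensing [4]. Differences of adjacent counts also appear in the uniformity test of Banić and Elezović [2].

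**Standard tools.** Obtaining independent values from a random polynomial is due to Joffe [12]. Fixing all random weights but one is the argument behind Freivalds' test [8]. Cutting at regularly spaced ranks of a random sample is familiar from sample sort [3].

## 2. Preliminaries.

### 2.1. Structure of Mixtures.

The endpoints of the $k$ constituent intervals are called *breakpoints*. There are at most $2k$ of them, and $F$ is constant on any interval that contains none. For an interval $J$, let $j(J)$ be the number of breakpoints in $J$, and put

$$\mu(J)=\int_J F,\qquad \hat\mu(J)=\frac{|X\cap J|}{n}.$$

For bounded $J$, the cost of replacing $F$ by its average on $J$ is

$$\Delta(J)=\int_J\left|F-\frac{\mu(J)}{\operatorname{length}(J)}\right|.$$

### 2.2. Two Tail Bounds.

DEFINITION 2.1. *The stream $X$ is $\gamma$-accurate if $|\hat\mu(I)-\mu(I)|\le\gamma$ for every interval $I$, bounded or not.*

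FACT 2.2 (Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [13]). *The empirical distribution function of $n$ independent samples is uniformly within $\lambda$ of the true one, except with probability at most $2e^{-2n\lambda^2}$. In particular, $X$ is $\gamma$-accurate except with probability at most $2e^{-n\gamma^2/2}$.*

FACT 2.3 (Chernoff bound). *A binomial random variable $Y$ satisfies $\Pr[Y\le \mathbf E Y/2]\le e^{-\mathbf EY/8}$.*

### 2.3. Accounting for Memory.

We follow the conventions of [6]. A stream point is stored at unit cost, and we can compare points and locate them in a regular grid. Steps of $G$ are written to the output as they are found.

Exact counts take $O(\log n)$ bits, both here and in [6] (see Lemma 4.13 there). Memory bounds that omit $n$ refer to streams of length polynomial in the required length. Our main theorem lists stored points and bits separately and shows the dependence on $n$.

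## 3. Multiple Passes.

The algorithm uses a single pass test called FLAT. Its parameters are a prime $p>4k$ and an integer $t\ge1$. Its *seed* is a list of $t$ independent, uniformly random polynomials of degree less than $4k$ over $\mathbb Z_p$. The following guarantee is proved in Section 3.2.

THEOREM 3.1. *Besides its seed, FLAT maintains $t$ integer counters, each of absolute value at most $pn$. For any fixed $p^{-3}$-accurate stream and bounded open interval $J$:*

*(a) if $j(J)=0$, then FLAT accepts $J$ for every seed;*

*(b) if $\Delta(J)>34\,j(J)/p$, then FLAT accepts $J$ with probability at most $2^{-t}$.*

### 3.1. The Algorithm.

Choose a prime $p$ (by Bertrand's postulate) and integers $q,t$ with

$$\frac{140k}{\epsilon^\ell}\le p\le\frac{280k}{\epsilon^\ell},\qquad q=\left\lceil\frac{8k}{\epsilon}\right\rceil,\qquad t=\left\lceil4\ln\frac{14q\ell}{\delta}\right\rceil. \tag{3.1}$$

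Algorithm REFINE, shown in Figure 3.1, maintains the region $U$ on which $G$ is still undecided. This region is a union of at most $4k$ disjoint open intervals.

> **Input:** the stream $X$ and parameters $k,\ell,\epsilon,\delta$.
>
> Start with $U=\mathbb R$ and perform $\ell$ rounds of the following steps.
>
> 1. **First pass.** Draw $4qt$ independent uniform samples from $X\cap U$. Sort them, keeping repetitions, and delete from $U$ the points of ranks $t,2t,\dots,4qt$. (Delete nothing if $X\cap U$ is empty.) The open intervals that remain are the *pieces*.
> 2. **Second pass.** Draw a fresh seed, shared by all pieces. Count the stream points in every piece, and run FLAT on every bounded piece. Reject the unbounded pieces.
> 3. Output each accepted piece $J$ as a step of $G$ of height $\hat\mu(J)/\operatorname{length}(J)$.
> 4. If more than $4k$ pieces were rejected, abort. Otherwise let $U$ be their union.
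>
> Set $G=0$ wherever no step was output.

FIG. 3.1. *Algorithm REFINE.*

Step 1 uses reservoir sampling [15]: each of $4qt$ registers independently replaces its contents by the $i$th point of $X\cap U$ with probability $1/i$. A round creates at most $4k+4q\le5q$ pieces.

LEMMA 3.2. *Suppose that $U$ contains $m$ stream points at the start of a round. Except with probability at most $2qe^{-t/4}$, every piece contains at most $m/q$ stream points.*

*Proof.* Assume $m>0$. Divide the $m$ points, in sorted order, into at most $2q$ blocks of $b=\lceil m/(2q)\rceil$ points and a remainder of fewer than $b$ points. Each block receives at least $2t$ samples in expectation. By Fact 2.3, every block receives at least $t$ samples, except with probability at most $2qe^{-t/4}$.

The samples in a piece have consecutive ranks, none divisible by $t$, so there are fewer than $t$ of them. Hence no piece contains a whole block, and each piece has at most $2(b-1)<m/q$ stream points. $\square$

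THEOREM 3.3. *There is an absolute constant $C$ for which the following holds. Let $k,\ell\ge1$ be integers, let $0<\epsilon<1$ and $0<\delta\le1/2$, and suppose that*

$$n\ge Ck^6\epsilon^{-6\ell}\log(1/\delta).$$

*There is an algorithm that makes at most $2\ell$ passes and, with probability at least $1-\delta$, outputs a step function $G$ with $\int|F-G|\le\epsilon^\ell$. It stores $O(S)$ stream points and $O(S\log n)$ further bits, where*

$$S=\frac k\epsilon\log\frac{k\ell}{\epsilon\delta}.$$

*Proof.* We may assume $\epsilon\le1/2$. Otherwise, replace $\epsilon$ by $1/2$ and $\ell$ by $\lceil\ell\log_2(1/\epsilon)\rceil\le\ell$, which lowers the target error by a factor of at most two. Take $C$ large enough that $n\ge2p^6\ln(4/\delta)$, and run REFINE.

**A bound for the memory.** The sample and the endpoints of the pieces amount to $O(qt)$ points. The seed has $4kt$ coefficients, and each piece needs $t+1$ counters. Each of these $O(qt)$ integers has $O(\log n)$ bits, since $p\le n$. The space is reused in every round, and $qt=O(S)$.

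**A bound for the failure probability.** By Fact 2.2, the stream is $p^{-3}$-accurate with probability at least $1-\delta/2$. Fix such a stream. By Theorem 3.1(a), every rejected piece contains a breakpoint or is unbounded. Thus a round rejects at most $2k+2\le4k$ pieces, and the algorithm never aborts.

Each seed is drawn after the pieces of its round are determined, so Theorem 3.1(b) applies to each piece. Together with Lemma 3.2 and a union bound, it shows that the following hold except with probability at most $\ell(2qe^{-t/4}+5q2^{-t})\le7q\ell e^{-t/4}\le\delta/2$:

1. Every round multiplies $|X\cap U|$ by at most $4k/q\le\epsilon/2$. Hence the final region satisfies $\hat\mu(U)\le\epsilon^\ell/2$.
2. Every accepted piece satisfies $\Delta(J)\le34\,j(J)/p$.

**A bound for the total error.** The accepted pieces of all rounds, together with the intervals of the final $U$, partition $\mathbb R$ up to finitely many points. There are at most $5q\ell$ of them. On an accepted piece,

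$$\int_J|F-G|\le\Delta(J)+|\mu(J)-\hat\mu(J)|\le\frac{34\,j(J)}p+p^{-3}.$$

On an interval $J$ of the final $U$, the error is $\mu(J)\le\hat\mu(J)+p^{-3}$. Since there are at most $2k$ breakpoints,

$$\int|F-G|\le\frac{68k}{p}+\frac{\epsilon^\ell}2+\frac{5q\ell}{p^3}.$$

Finally, $q\le9k/\epsilon$ and $\ell\le2^{\ell-1}\le\epsilon^{1-\ell}$ give $5q\ell\le45k/\epsilon^\ell\le p$. The error is therefore at most $69k/p+\epsilon^\ell/2\le\epsilon^\ell$. $\square$

Condition (1.1) implies our hypothesis on $n$. For streams of length polynomial in (1.1) we have $\log n=\tilde O(\ell)$, so the memory is $\tilde O(\ell k/\epsilon)$ bits. This remains true if each stored point is charged $O(\log n)$ bits. Theorem 4.6 of [6] follows. Substituting $\epsilon^{1/\ell}$ for $\epsilon$ gives the form stated in the abstract.

COROLLARY 3.4. *From a stream of $\Omega(k^6\epsilon^{-6}\log(1/\delta))$ samples, a mixture of $k$ uniform distributions can be learned to $L^1$ error $\epsilon$, with probability at least $1-\delta$, in $2\ell$ passes and $\tilde O(k/\epsilon^{1/\ell})$ bits.*

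### 3.2. Testing intervals for flatness: Proof of Theorem 3.1.

Partition $J$, from left to right, into intervals $C_1,\dots,C_p$ of equal length, called *cells*. For a polynomial $w$ in the seed, let $w_i\in\{0,\dots,p-1\}$ be its value at $i$ for $1\le i\le p-1$, and set $w_0=w_p=0$. By Lagrange interpolation, any $4k$ of the weights $w_1,\dots,w_{p-1}$ are independent and uniform. From now on the weights are treated as ordinary integers. The test is shown in Figure 3.2.

> **Input:** the stream $X$, an interval $J$, and a seed.
>
> 1. Start one counter at zero for each polynomial $w$ in the seed.
> 2. On reading a point of $C_i$, add $w_{i-1}-w_i$ to the counter of each $w$. Ignore points outside $J$.
> 3. **Accept** if every counter ends with absolute value at most $n/p$. Otherwise **reject**.

FIG. 3.2. *Algorithm FLAT.*

*Proof of Theorem 3.1.* Each update has absolute value less than $p$, which gives the bound on the counters. Write $j=j(J)$ and $d_i=\mu(C_{i+1})-\mu(C_i)$ for $1\le i\le p-1$. If $d_i\ne0$, then $C_i\cup C_{i+1}$ contains a breakpoint. Hence *at most $2j\le4k$ of the $d_i$ are nonzero*.

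Consider one polynomial $w$. Its final counter divided by $n$, and the corresponding quantity for the true distribution, are

$$\hat Z=\sum_{i=1}^p(w_{i-1}-w_i)\hat\mu(C_i),\qquad Z=\sum_{i=1}^p(w_{i-1}-w_i)\mu(C_i)=\sum_{i=1}^{p-1}w_id_i.$$

Since the stream is $p^{-3}$-accurate, every choice of $w$ satisfies

$$|\hat Z-Z|\le p\cdot p\cdot p^{-3}=1/p. \tag{3.2}$$

If $j=0$, then $Z=0$, and (3.2) proves (a).

For (b), let $D=\max_i|d_i|$. Any two cell masses differ by at most $\sum_i|d_i|\le2jD$, so each is within $2jD$ of their average $\mu(J)/p$. A cell without a breakpoint contributes exactly $|\mu(C_i)-\mu(J)/p|\le2jD$ to $\Delta(J)$. Each of the at most $j$ other cells contributes at most $\mu(C_i)+\mu(J)/p\le2jD+2/p$. Thus

$$\Delta(J)\le2jpD+2j/p,$$

and the hypothesis $\Delta(J)>34j/p$ forces $D>16/p^2$.

Choose $i$ with $|d_i|=D$, and condition on the weights of all the other nonzero differences. There are fewer than $4k$ of these, so $w_i$ is still uniform. Then $Z$ is uniform on an arithmetic progression with $p$ terms and spacing $D$. The number of terms in $[-2/p,2/p]$ is at most

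$$1+\frac{4}{pD}\le1+\frac p4\le\frac p2.$$

By (3.2), it follows that $\Pr[\,|\hat Z|\le1/p\,]\le1/2$. The $t$ polynomials are independent, so FLAT accepts with probability at most $2^{-t}$. $\square$

REMARK. The seed has length about linear in $k$, whereas the test in [6, Theorem 4.1] uses memory logarithmic in $k$. This costs the learning algorithm nothing, because one seed serves all the pieces of a round and the union bound needs no independence between pieces.

## 4. Conclusions and further research.

The tradeoff of Chang and Kannan follows from using the bound on the number of breakpoints twice. It limits the number of pieces that need refinement, and it limits the amount of independence that the test requires.

We have not tried to minimize the length of the stream. The sixth power comes from the worst-case estimate (3.2), which ignores all cancellation between cells. It would be interesting to know whether an equally short argument can reach error $\epsilon$, with the memory of Corollary 3.4, from only $\tilde O(k/\epsilon^2)$ samples.
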